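# Fast Exact Ridge Regression with Slightly Perturbed Penalties

Claude

*Autonomous unpublished manuscript*

## Abstract

Sketching algorithms for ridge regression with $n$ samples and $p\ge n$ features run in time close to $\mathrm{nnz}(A)$, the number of non-zero entries of the design matrix. They control only a norm of the error. We show that such a running time suffices for an *exact* solution, provided that the algorithm may change the penalty on each feature by a factor $1\pm\epsilon$.

Given real $A$, $b$ and $\lambda>0$, our randomized algorithm chooses penalties $\lambda_j$ with $|\lambda_j-\lambda|\le\epsilon\lambda$ and returns the exact minimizer of $\|Ax-b\|_2^2+\sum_j\lambda_jx_j^2$. It uses $\tilde O(\mathrm{nnz}(A)+n^3)$ arithmetic operations. This count is polylogarithmic in $1/\epsilon$ and is independent of conditioning, of $\lambda$, and of the sizes of the coefficients. For $\beta$-bit integer data, such a minimizer is computed in $\tilde O(\beta(\mathrm{nnz}(A)+n^4))$ bit operations.

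The result implies relative-error bounds on the output vector and on the objective. It also gives relative error on every coefficient, at a cost polylogarithmic in a given bound on their sensitivity to the penalties. When $n\ge p$, the same method solves the problem exactly for sample weights within $1\pm\epsilon$.

## 1 INTRODUCTION

For a design matrix $A\in\mathbb R^{n\times p}$, a target $b\in\mathbb R^n$ and a parameter $\lambda>0$, ridge regression asks for
$$x^*=\arg\min_x\ \mathrm{cost}(x),\qquad \mathrm{cost}(x)=\|Ax-b\|_2^2+\lambda\|x\|_2^2 .\tag{1}$$
When $p\gg n$, exact solvers spend most of their time forming $AA^T$. Chen, Liu, Lyu, King and Zhang [5] avoided this product and obtained $\|\tilde x-x^*\|_2\le\epsilon\|x^*\|_2$ in $\tilde O(\mathrm{nnz}(A)+n^3/\epsilon^2)$ time, with no assumption on the data. We ask how much closer to an exact solution one can come in this time, still with no assumption.

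Let $A^{(j)}$ be the $j$-th column of $A$. The solution of (1) is characterized by one equation per feature, $A^{(j)T}(b-Ax)=\lambda x_j$. We require *each* of them to hold with relative error $\epsilon$:
$$A^{(j)T}(b-A\tilde x)=\lambda_j\tilde x_j,\qquad |\lambda_j-\lambda|\le\epsilon\lambda\qquad(j=1,\dots,p).\tag{2}$$
Equivalently, $\tilde x$ is the exact minimizer of
$$\|Ax-b\|_2^2+\sum_j\lambda_jx_j^2 .\tag{3}$$
The data are untouched. Any sign, ranking or prediction that is robust to such changes of the penalties is therefore reproduced correctly, however small the numbers involved.

A normwise guarantee does not give (2). Let $A$ be the incidence matrix of a path, with $b=e_1$ and $\lambda=1$. Then $AA^T+\lambda I$ has condition number at most 5, yet the coefficients decay to $2^{-\Omega(n)}$. A linear convergence bound resolves them only after $\Omega(n)$ iterations, which cost as much as forming $AA^T$.

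**Our contributions.** We achieve (2) in $\tilde O(\mathrm{nnz}(A)+n^3)$ arithmetic operations for every real input (Theorem 1). To our knowledge, no earlier algorithm achieves it in $\tilde O(\mathrm{nnz}(A))+\mathrm{poly}(n)$ time. For integer input, long numbers are needed only in the $n$-dimensional part of the computation, so the bit complexity is also nearly linear in $\mathrm{nnz}(A)$ (Theorem 4). We derive normwise and entrywise error bounds in Section 4, and we treat $n\ge p$ in Theorem 3.

The difficulty is that the solution can live on many scales, and we cannot afford a pass over $A$ for each. We show that, after a small random change of the penalties, the features split into at most $n$ groups with two properties. The groups can be found without knowing the solution, and each has to be read at only polylogarithmically many scales.

### 1.1 Related work

**Ridge regression.** Iterating the method of [5] gives linear convergence in norm [7, 17, 19]. For $p\gg n$, the relative-error bounds on the objective in [3, 17] depend on $\|A\|_2^2/\lambda$. Sketched preconditioners [22, 8] give normwise accuracy for least squares, and their bit complexity is analyzed in [15].

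Forming $AA^T$ exactly takes $\sum_j\mathrm{nnz}(A^{(j)})^2$ operations or one dense rectangular product [18]. If the columns have $\sqrt n$ non-zeros, both exceed $\mathrm{nnz}(A)$ by a factor of at least $\sqrt n$.

**Entrywise and backward error.** Condition (2) is a componentwise backward error in the sense of Oettli and Prager [20], with only the penalties allowed to move. Epperly, Meier and Nakatsukasa [12] designed sketching solvers that are backward stable in floating point. Their perturbation changes $A$ and is measured in norm.

The work closest to ours is by Ghadiri, Nguyen and Yang [14] and by Farfan, Ghadiri and Yang [13]. The latter solve symmetric diagonally dominant M-matrix systems with non-negative right-hand sides to entrywise relative error in almost-linear time. We borrow their plan of lowering a threshold and charging each coordinate to a few of its values, and our groups play the role of the cover in [13]. Their analysis rests on non-negativity, random walks and an explicit sparse system matrix. None of these is available for $AA^T+\lambda I$.

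**Other ingredients.** Lemma 1 adapts the argument of Cheung and Cucker [6] that random perturbations make componentwise condition numbers small. Equation (5) is a control variate, as in [16]. The truncated iteration resembles the push method of [2]. Deriving decay of an inverse from a convergent polynomial expansion goes back to [10].

## 2 PRELIMINARIES

### 2.1 NOTATION

Absolute values and inequalities of vectors and matrices are entrywise, and $\preceq$ is the semidefinite order. Logarithms are in base 2, and $[k]=\{1,\dots,k\}$. The accuracy $\epsilon$ and the failure probability $\delta$ lie in $(0,1)$. The symbol $\tilde O$ hides powers of $\log(2np/(\epsilon\delta))$, and in bit counts also powers of $\log\beta$. An arithmetic operation is $+,-,\times,\div$, a square root or a comparison. Zero columns of $A$ have zero coefficients, so we assume there are none.

### 2.2 WEIGHTED LEAST SQUARES

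An *instance* consists of a matrix $C\in\mathbb R^{N\times d}$ with $N\ge d$ and non-zero rows $c_i^T$, vectors $f\in\mathbb R^N$ and $g\in\mathbb R^d$, and a number $\lambda\ge0$ such that $H=\lambda I+C^TC$ is positive definite. For positive weights $W=\mathrm{diag}(w)$, a vector $v$ minimizes
$$\sum_iw_i(f_i-c_i^Tv)^2+\lambda\|v\|_2^2-2g^Tv$$
if and only if
$$\lambda v=g+C^TWu,\qquad u=f-Cv .\tag{4}$$
Let $v^*,u^*$ solve (4) for $W=I$. Put $h=|u^*|$ and $P=CH^{-1}C^T$.

**Definition 1.** *For $\kappa\ge1$, an instance is $\kappa$-regular if $|P_{ij}|h_j\le\kappa h_i$ for all $i,j$.*

A small random scaling of the rows makes any instance regular.

**Lemma 1.** *Let $M$ be the least power of two with $M\ge 8N^2/(\epsilon\delta)$. Multiply $c_i$ and $f_i$ by $\rho_i=1+\zeta_i/M^2$, where the $\zeta_i$ are independent and uniform on $[M]$. Then $1\le\rho_i^2\le1+3\epsilon/8$, and with probability at least $1-\delta/8$ the new instance is $4M^2$-regular.*

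### 2.3 SAMPLING AND RANDOM TESTS

We use leverage score sampling in the following standard form.

**Lemma 2.** *With probability at least $1-\delta/4$, in $\tilde O(\mathrm{nnz}(C)+d^3)$ operations, one can compute:*

1. *numbers $\nu_i\in(0,1]$ with $P_{ii}\le\nu_i^2\le8P_{ii}$;*
2. *a diagonal matrix $\Omega$ with integer entries in $[0,N]$, of which $\tilde O(d)$ are non-zero, such that $\tilde H=\lambda I+C^T\Omega C$ satisfies $\frac34H\preceq\tilde H\preceq\frac54H$;*
3. *the inverse $\tilde H^{-1}$.*

Lemmas 1 and 2 are proved in the supplementary material.

**Fact 1.** *Let $y$ be a fixed vector with at most $N$ entries, and let the entries of $\xi$ be independent and uniform on $[X]$. With probability at least $1-1/X$,*
$$\tfrac12\|y\|_\infty\le|\xi^Ty|\le NX\|y\|_\infty .$$

Indeed, fix all entries of $\xi$ except the one multiplying the largest entry of $y$. At most one of its values violates the lower bound.

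## 3 ALGORITHMS AND MAIN RESULTS

**Algorithm.** We keep an estimate $z$ of $u^*$ and use it to correct the sampled problem. With $D=I-\Omega$, define
$$v(z)=\tilde H^{-1}\big(g+C^T\Omega f+C^TDz\big),\qquad u(z)=f-Cv(z).\tag{5}$$
We call $r=u(z)-z$ the *mismatch* of $z$. If every $r_i$ is small relative to $u(z)_i$, then $v(z)$ solves (4) exactly for weights near 1. The linear part of the map $z\mapsto u(z)$ is
$$T=-\tilde PD,\qquad \tilde P=C\tilde H^{-1}C^T .$$

For a $\kappa$-regular instance, let $Q$ be the least power of two with $Q\ge2^{10}N^4\kappa/(\epsilon\delta)$, and set
$$s=\frac1{3\log Q},\qquad k=5\log Q,\qquad \tau=Q^{-k-12},\qquad Z=\tau^{-2/s}.$$
We partition the rows of $C$ into at most $d$ *groups*. Each group contains a *pivot* row $\pi$ such that all its rows $i$ satisfy
$$\nu_i\le\nu_\pi,\qquad |\tilde P_{i\pi}|\ge\nu_i\nu_\pi/Q .\tag{6}$$

> **Algorithm 1: exact ridge regression with perturbed penalties**
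>
> 1. Apply Lemma 1 to the instance $C=A^T$, $f=0$, $g=b$. Set $\kappa=4M^2$.
> 2. Compute $\nu$, $\Omega$ and $\tilde H^{-1}$ (Lemma 2), and the groups (Lemma 5).
> 3. Compute $z$ by Algorithm 2.
> 4. Set $v=v(z)$, $u=u(z)$ and $r=u-z$. Set $w_i=1-D_{ii}r_i/u_i$, or $w_i=1$ if $u_i=0$.
> 5. Return $\tilde x_j=-\rho_jw_ju_j$ and $\lambda_j=\lambda/(\rho_j^2w_j)$ for $j\in[p]$.

Algorithm 2 works in rounds, each with a threshold $\theta$. It maintains a set $F$ of *frozen* rows, whose mismatch is accepted. A hat denotes a *reading*: $\hat a_i$ is a number within $\tau\theta\nu_i/2$ of $a_i$. In exact arithmetic we take exact readings and $\theta=\phi^*$. The slack is used only in Section 5.2.

> **Algorithm 2: descent through the scales**
>
> Start with $z=0$ and $F=\emptyset$. Repeat the following round.
>
> 1. Let $r=u(z)-z$. For $i\notin F$ let $\phi_i=\nu_i\max(|r_i|,Q^{-4}|z_i|)$. Let $\phi^*$ be the largest $\phi_i$, or 0 if all rows are frozen. If $\phi^*=0$, return $z$. Otherwise choose $\theta\in[\phi^*,8\phi^*]$.
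> 2. Call a group *retired* in this round if its pivot has $\nu_\pi|z_\pi|\ge Z\theta$. Clear all marks. Mark each group having a row $i\notin F$ with $Q^{-4}\nu_i|z_i|>\tau\theta$.
> 3. Let $q_0$ be $r$ with its entries in $F$ set to zero. For $t=0,\dots,k-1$:
>    - Set $y_{t,i}=\hat q_{t,i}$ if $\nu_i|\hat q_{t,i}|>\tau\theta$ and either $t=0$ or the group of $i$ is not retired. Otherwise set $y_{t,i}=0$.
>    - Mark the groups on which $y_t\neq0$, and let $q_{t+1}=Ty_t$.
> 4. Let $z'=z+\sum_ty_t$ and $u'=u(z')$. Set $z\leftarrow z'$.
> 5. For each $i\notin F$ in a marked group, set $z_i\leftarrow\hat u'_i$ if $|\hat u'_i|>4Q^{-2}\theta\nu_i$, and $z_i\leftarrow0$ otherwise. Add $i$ to $F$ if $|\hat u'_i|\ge Q^3\theta\nu_i$.

The vectors $r$, $q_t$ and $u'$ are never formed in full. Lemma 8 finds the entries that matter.

**Main result.**

**Theorem 1.** *Let $A\in\mathbb R^{n\times p}$ with $p\ge n$ and no zero column, let $b\in\mathbb R^n$, and let $\lambda>0$. With probability at least $1-\delta$, Algorithm 1 returns penalties with $|\lambda_j-\lambda|\le\epsilon\lambda$ for all $j$, together with the exact minimizer $\tilde x$ of (3). It uses $\tilde O(\mathrm{nnz}(A)+n^3)$ arithmetic operations.*

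This follows from a statement about regular instances.

**Theorem 2.** *Suppose that a $\kappa$-regular instance and the number $\kappa$ are given. With probability at least $1-\delta/2$, steps 2–4 of Algorithm 1 produce $v,u,w$ that satisfy (4) exactly, with*
$$|w_i-1|\le\epsilon/4,\qquad |u_i-u_i^*|\le\epsilon|u_i^*|/4\qquad(i\in[N]).$$
*They use $(\mathrm{nnz}(C)+d^3)\,\mathrm{polylog}(Q)$ arithmetic operations.*

**Running times.** Algorithm 2 has $O(d\log^3Q)$ rounds. Each spends $O(kd^2)$ operations on $d$-dimensional linear algebra. The rows of any one group are read in only $O(\log^3Q)$ rounds. The total for Algorithm 2 is $O((\mathrm{nnz}(C)+d^3)\log^4Q)$. A run that exceeds the stated bounds is stopped and counted as a failure.

**Remarks.** Condition (2) can be checked in $O(\mathrm{nnz}(A))$ arithmetic operations, so repetition gives an algorithm that is never wrong. The penalties are an output. We do not solve (3) exactly for penalties prescribed in advance.

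### 3.1 PROOF

Fix a $\kappa$-regular instance for which Lemma 2 has succeeded. Note that $|D_{ii}|\le N$ and $k\le Q$. Define
$$\|y\|_*=\max_i\nu_i|y_i|,\qquad m_i=\nu_ih_i,\qquad \ell_i=h_i/\nu_i .$$
Informally, $m_i$ is the effect of row $i$ on $v^*$, and $\ell_i$ is the accuracy in $v$ needed to resolve $u_i^*$. Since $\nu_i\le1$, we have $\nu_i^2\ell_i^s\le m_i^s$.

**Lemma 3.** *We have $(I-T)^{-1}=I-PD$. Every $z$, with mismatch $r$, satisfies*
$$\lambda v(z)=g+C^T(u(z)-Dr),\qquad r=(I-T)(u^*-z),\qquad u^*-u(z)=-PDr .$$

*Proof.* Since $C^TDC=H-\tilde H$, we have $\tilde PDP=\tilde P-P$. Hence $(I+\tilde PD)(I-PD)=I$.

Equation (5) says that $\lambda v(z)=g+C^T(\Omega u(z)+Dz)$, which is the first identity. By (4), $\tilde Hv^*=g+C^T\Omega f+C^TDu^*$, so $u(u^*)=u^*$. Thus $u(z)=u^*+T(z-u^*)$, which gives the second identity. Finally, $u^*-u(z)=(I-PD)r-r$. □

The next lemma is the key estimate. The sampled problem need not be regular, but part (c) shows that it keeps a power of the regularity.

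**Lemma 4.** *The following hold for all $y\in\mathbb R^N$ and $\alpha\ge0$.*

*(a) $|T^ty|\le Q3^{-t}\|y\|_*\nu$ for $t\ge1$, and $|PDy|\le Q\|y\|_*\nu$.*

*(b) If $|y|\le\alpha h$, then $|PDy|\le Q\alpha h$.*

*(c) $|\tilde P_{ij}|\,m_j^s\le4\nu_i\nu_j\ell_i^s$ for all $i,j$.*

*(d) If $\nu_j|y_j|\le\alpha m_j^s$ for all $j$, then $|(Ty)_i|\le\frac Q2\alpha\nu_i\ell_i^s$, and hence $\nu_i|(Ty)_i|\le\frac Q2\alpha m_i^s$.*

*Proof.* Let $E=H-\tilde H$. Then $\|H^{-1/2}EH^{-1/2}\|_2\le\frac14$ and $\|\tilde H^{-1/2}E\tilde H^{-1/2}\|_2\le\frac13$.

From $T^t=\pm C\tilde H^{-1}(E\tilde H^{-1})^{t-1}C^TD$ we get $|(T^t)_{ij}|\le4N3^{-t}\nu_i\nu_j$. Also $|P_{ij}|\le\nu_i\nu_j$. Summing over $j$ gives (a). Regularity gives $|P|h\le N\kappa h$, and (b) follows.

For (c), expand $\tilde P=\sum_{t\ge0}B^{(t)}$, where
$$B^{(t)}=C(H^{-1}E)^tH^{-1}C^T=(PD)^tP .$$
The first expression gives $|B^{(t)}_{ij}|\le4^{-t}\nu_i\nu_j$. The second gives $|B^{(t)}_{ij}|h_j\le Q^{t+1}h_i$. Raise these to the powers $1-s$ and $s$ and multiply. Since $s\le\frac12$ and $Q^s<\frac43$,
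$$|B^{(t)}_{ij}|\,h_j^s\le\tfrac43\big(\tfrac23\big)^t(\nu_i\nu_j)^{1-s}h_i^s .$$
Sum over $t$ and multiply by $\nu_j^s$ to get (c).

For (d), part (c) gives $|(Ty)_i|\le N\sum_j|\tilde P_{ij}|\alpha m_j^s/\nu_j\le4N^2\alpha\nu_i\ell_i^s$. □

Since $\tilde P$ is symmetric, (6) and Lemma 4(c) tie each row $i$ to its pivot $\pi$ in both directions:
$$m_i^s\le4Q\,\ell_\pi^s,\qquad m_\pi^s\le4Q\,\ell_i^s .\tag{7}$$

**Lemma 5.** *With probability at least $1-\delta/8$, a partition into at most $d$ groups satisfying (6) can be found in $O(\mathrm{nnz}(C)\log Q+d^3)$ operations.*

*Proof.* Let $\Gamma_{ij}=\tilde P_{ij}/(\nu_i\nu_j)$. This matrix has rank at most $d$, and $\Gamma_{ii}\ge1/10$.

Scan the rows in order of decreasing $\nu_i$. Let $\pi_1,\dots,\pi_j$ be the pivots so far. Whenever a pivot is added, draw fresh $\xi_1,\dots,\xi_j$ uniform on $[X_0]$, where $X_0=\lceil8N^2/\delta\rceil$. In $O(d^2)$ operations, compute the prefix sums of the vectors $\xi_l\tilde H^{-1}c_{\pi_l}/\nu_{\pi_l}$. For the current row $i$, each number
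$$\psi_t=\sum_{l\le t}\xi_l\Gamma_{i\pi_l}\qquad(0\le t\le j)$$
then costs $O(\mathrm{nnz}(c_i))$ operations. It suffices to use approximations $\psi'_t$ with error at most $1/(100d^2)$ and with $\psi'_0=0$.

Suppose $|\psi'_j|\ge1/(25d)$. Bisect the interval $[0,j]$ repeatedly, keeping the part on which the average increment of $\psi'$ is larger in absolute value. This finds $l$ with $|\psi'_l-\psi'_{l-1}|\ge1/(25d^2)$. Hence $|\Gamma_{i\pi_l}|\ge1/(50d^2X_0)\ge1/Q$, and we put $i$ in the group of $\pi_l$.

Otherwise $i$ becomes a new pivot. In this case $|\psi_j|<1/(20d)$, so Fact 1 gives $|\Gamma_{i\pi_l}|<1/(10d)$ for all $l\le j$. Over all rows and the first $d$ draws, Fact 1 fails with probability at most $dN/X_0\le\delta/8$. If it does not fail, $d+1$ pivots would index a strictly diagonally dominant principal submatrix of $\Gamma$. This contradicts the rank bound. □

We now analyze Algorithm 2. In the round in which it returns, we put $\theta=0$.

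**Lemma 6.** *At the start of every round:*

*(i) $\theta$ is at most half the previous threshold, if there is one;*

*(ii) $|r_i|\le4Q^{-2}h_i$ and $\ell_i\ge Q^3\theta/3$ for $i\in F$;*

*(iii) $|z_i|\le3h_i$ for $i\notin F$.*

*Proof.* The claims hold initially. Assume them up to the current round.

Consider any vector $z$ whose mismatch satisfies $|r_i|\le4Q^{-2}h_i$ on $F$ and $\nu_i|r_i|\le\eta$ off $F$. Lemmas 3 and 4(a,b) give
$$|u^*-u(z)|\le 4Q^{-1}h+Q\eta\nu\le h/8+Q\eta\nu .\tag{8}$$

*Step 1: sizes at the start of the round.* Apply (8) with $\eta=\theta$. For $i\in F$, part (ii) gives $|u_i^*-z_i|\le h_i/2$. For $i\notin F$, we get $\frac78m_i\le\nu_i|z_i|+\nu_i|r_i|+Q\theta$. Hence
$$h_i/2\le|z_i|\le3h_i\quad(i\in F),\qquad m_i\le2Q^4\theta\quad(i\notin F).\tag{9}$$
This also holds when $\theta=0$. From now on let $\theta>0$.

Put $\chi=(I-PD)q_0$. Lemma 4(a) gives $\|\chi\|_*\le2Q\theta$. Also $\chi=u^*-z-(I-PD)(r-q_0)$, so $|\chi|\le5h$ by (ii), (iii), (9) and Lemma 4(b). Therefore
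$$\nu_i|\chi_i|\le2Q\min(\theta,m_i)\le2Q\theta(m_i/\theta)^s .$$
We have $q_0=\chi-T\chi$. The selection rule and the accuracy of readings imply $|y_t-q_t|\le|q_t|$, so $|y_t|\le2|q_t|$. Induction with Lemma 4(d) gives
$$\nu_i|q_{t,i}|\le Q^{t+3}\theta(m_i/\theta)^s,\qquad \phi_i\le Q^3\theta(m_i/\theta)^s .\tag{10}$$
The second bound concerns $i\notin F$, and also uses $Q^{-4}\nu_i|z_i|\le\min(\theta,m_i)$. Induction with Lemma 4(a) gives
$$|q_t|\le Q^t\theta\nu\qquad(t\ge1).\tag{11}$$

*Step 2: the truncated iteration.* Let $e_t=q_t-y_t$. If $t=0$ or the group of $i$ is not retired, then $\nu_i|e_{t,i}|\le2\tau\theta$.

In a retired group, $m_\pi\ge Z\theta/3$. By (7), its rows have $(\ell_i/\theta)^s\ge\tau^{-2}/(12Q)\ge Q^k/\tau$. For $t\ge1$, (11) therefore gives $\nu_i|e_{t,i}|\le\tau\theta(m_i/\theta)^s$ on these rows.

We have $q_t=T^tq_0-\sum_{j<t}T^{t-j}e_j$. Split each $e_j$ into the two kinds of entries just described. Apply Lemma 4(a) to the first kind and Lemma 4(d) to the second. Since $kQ^k\tau\le Q^{-11}$,
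$$|q_{t,i}|\le\theta\nu_i\Big[Q3^{-t}+Q^{-11}\big(1+(\ell_i/\theta)^s\big)\Big]\qquad(1\le t\le k).\tag{12}$$

The mismatch of $z'$ is
$$r'=r-(I-T)\sum_{t<k}y_t=r-q_0+\sum_{t<k}e_t+q_k .$$
For $i\notin F$ we have $r_i=q_{0,i}$, and $(m_i/\theta)^s\le2Q^4$ by (9). Using $3^{-k}\le Q^{-5}$,
$$\nu_i|r'_i|\le\theta\big(2k\tau Q^4+Q^{-4}+3Q^{-7}\big)\le Q^{-3}\theta .\tag{13}$$

*Step 3: the changes in line 5.* Let $z''$ be the vector at the end of the round, and let $\Delta=z''-z'$. A row treated in line 5 has $|u'_i-z''_i|\le5Q^{-2}\theta\nu_i$. With (13), this gives $\|\Delta\|_*\le6Q^{-2}\theta$, and so $|T\Delta|\le2Q^{-1}\theta\nu$.

The new mismatch is $r''=u'-z''+T\Delta$. Thus $|r''_i|\le3Q^{-1}\theta\nu_i$ on the treated rows, and $\nu_i|r''_i|\le3Q^{-1}\theta$ on the other rows outside $F$.

A treated row that remains unfrozen has $Q^{-4}\nu_i|z''_i|\le\theta/Q$. On an unmarked group $z$ has not changed, so for its unfrozen rows this quantity is at most $\tau\theta$. The next value of $\phi^*$ is therefore at most $3\theta/Q\le\theta/16$. This proves (i).

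*Step 4: rows frozen earlier.* Let $i\in F$. Then $q_{0,i}=e_{0,i}=0$ and $|e_{t,i}|\le|q_{t,i}|$. By (12) and the bound on $T\Delta$, both $|r'_i-r_i|$ and $|r''_i-r_i|$ are at most
$$\theta\nu_i\big[Q+Q^{-10}(\ell_i/\theta)^s\big]=h_i\big[Q\theta/\ell_i+Q^{-10}(\theta/\ell_i)^{1-s}\big].$$
Suppose $i$ was frozen at threshold $\theta_0$. Steps 3 and 5 of that earlier round show that it left the round with mismatch at most $\theta_0\nu_i$, and that $\theta_0/\ell_i\le3Q^{-3}$. Thresholds have at least halved in every round since. Summing the changes, both $|r'_i|$ and $|r''_i|$ are at most
$$h_i\big(3Q^{-3}+3Q^{-2}+3Q^{-10}\big)\le4Q^{-2}h_i .$$

*Step 5: the treated rows.* By Step 4 and (13), inequality (8) applies to $z'$ with $\eta=Q^{-3}\theta$. Hence
$$|\hat u'_i-u_i^*|\le h_i/8+2Q^{-2}\theta\nu_i .$$
If $|\hat u'_i|>4Q^{-2}\theta\nu_i$, it follows that $|\hat u'_i|\le3h_i$. This proves (iii).

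A newly frozen row therefore has $\ell_i\ge Q^3\theta/3$, and its mismatch is at most $\theta\nu_i\le3Q^{-3}h_i$. Together with Step 4 and (i), this proves (ii).

The same inequality gives a bound that we need below:
$$\ell_i\le2Q^3\theta\quad\text{for each row of a marked group that remains unfrozen.}\tag{14}$$
□

Fix $0<\tau'\le\tau/2$. We say that a group is *active* in a round with $\theta>0$ if one of the following holds.

- **Type I.** It has a row $i\notin F$ with $\phi_i\ge\tau'\theta$.
- **Type II.** It is not retired, and it has a row $i$ with $\nu_i|q_{t,i}|\ge\tau'\theta$ for some $1\le t<k$.

Every marked group is active.

**Lemma 7.** *Let $Y=(Q^{k+3}/\tau')^{1/s}$. Each group is active in at most $20\log Y$ rounds. Algorithm 2 returns after at most $720\,d\log^3Q$ full rounds.*

*Proof.* Fix a group with pivot $\pi$. We have $Y\ge2Q^4$ and $Y^2\ge Z$. By (7), its rows satisfy $m_i\le Y\ell_\pi$ and $m_\pi\le Y\ell_i$. By (10), a row $i$ that witnesses either type has
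$$m_i\ge\theta/Y .\tag{15}$$

*Type II.* By (11), $\nu_\pi^2\ge\nu_i^2\ge\tau'Q^{-k}\ge1/Y$. So
$$\theta\le Ym_i\le Y^2\ell_\pi\le Y^3m_\pi .$$
The group is not retired, so (9) gives $m_\pi\le2Y^2\theta$ whether or not $\pi$ is frozen. Thus $\theta$ lies in a fixed interval whose endpoints have ratio $2Y^5$. This accounts for at most $5\log Y+2$ rounds.

*Type I.* Let $J=\lceil2\log Y\rceil+1$. A group of type I at threshold $\theta$ is marked in that round or in one of the next $J$ rounds. Otherwise its witness would still be unfrozen $J$ rounds later, or at termination. Then (9) would give $m_i\le Y2^{-J}\theta<\theta/Y$, contradicting (15).

Let $\theta_1$ be the threshold of the first round of type I, let $i$ be its witness, and put $\mu=\nu_\pi^2\theta_1$. Every row $j$ of the group satisfies
$$\ell_j\ge\frac{m_\pi}Y=\frac{\nu_\pi^2\ell_\pi}Y\ge\frac{\nu_\pi^2m_i}{Y^2}\ge\frac\mu{Y^3}.\tag{16}$$

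Within $J$ rounds the group is marked. By (14), its remaining unfrozen rows have $m_j=\nu_j^2\ell_j\le Y\mu$. By (15), all later rounds of type I have $\theta\le Y^2\mu$. At most $6\log Y+1$ of them have $\theta\ge\mu/Y^4$.

The first round of type I with a smaller threshold leads, within $J$ rounds, to a marking with $2Q^3\theta<\mu/Y^3$. By (14) and (16), this freezes the whole group. So there are at most $2(J+1)+6\log Y+1$ rounds of type I. The two types together give at most $20\log Y$ rounds.

In every full round, the group attaining $\phi^*$ has type I. Taking $\tau'=\tau/2$ gives $\log Y\le36\log^3Q$, and the last claim follows. □

**Lemma 8.** *Suppose that thresholds and readings are chosen by a fixed deterministic rule. With probability at least $1-\delta/8$, Algorithm 2 can be carried out while reading the rows of each group in only $O(\log^3Q)$ rounds. In exact arithmetic, it then uses $O((\mathrm{nnz}(C)+d^3)\log^4Q)$ operations.*

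*Proof.* Store $z$ and $v(z)$. Represent $q_{t+1}=-Cv_t$ by the vector $v_t=\tilde H^{-1}C^TDy_t$. An entry of $r$, $q_t$ or $u'$ then costs $O(\mathrm{nnz}(c_i))$ operations. Computing $v_t$, or updating $v(z)$, costs $O(d^2)$ plus the number of non-zeros in the rows involved.

Draw $\xi$ uniformly from $[X]^N$ once, with $X=Q^9$. For a group $S$, consider the tests
$$\sum_{i\in S\setminus F}\xi_i\nu_ir_i\qquad\text{and}\qquad\sum_{i\in S}\xi_i\nu_iq_{t,i}\quad(t\ge1).$$
These are affine functions of $v(z)$ and of $v_{t-1}$. We store their coefficients, so each test costs $O(d)$. We also store $\max_{i\in S\setminus F}Q^{-4}\nu_i|z_i|$. The stored data change only when $S$ is marked.

The run specified by Algorithm 2 does not depend on $\xi$. By Lemma 7, it involves at most $Q^7$ tests. So with probability at least $1-Q^{-2}\ge1-\delta/8$, all of them obey Fact 1. We show that the implementation then follows that run.

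Let $\phi_S=\max_{i\in S\setminus F}\phi_i$, with empty maxima equal to zero. Let $\sigma_S$ be the larger of the stored maximum and the absolute value of the first test, and let $\sigma=\max_S\sigma_S$. Then
$$\phi_S/2\le\sigma_S\le NX\phi_S .$$
If $\sigma=0$, return. Otherwise read the groups with $\sigma_S\ge\tau\sigma/(4NX)$. They include all groups with $\phi_S\ge\tau\phi^*/2$. This suffices for lines 1 and 2 and for $y_0$.

For $t\ge1$, read the non-retired groups whose second test is at least $\tau\theta/4$ in absolute value. They include all groups on which $y_t\ne0$.

Every group that is read is active for $\tau'=\tau/(64N^2X^2)$. For this value, $\log Y=O(\log^3Q)$. A group is read $O(k)$ times in such a round, so Lemma 7 gives both bounds. □

*Proof of Theorem 2.* Lemmas 2, 5 and 8 give the operation count and a failure probability of at most $\delta/2$.

At termination, $r_i=0$ off $F$ and $|r_i|\le4Q^{-2}h_i$ on $F$. By (8) with $\eta=0$, we have $|u-u^*|\le4h/Q\le\epsilon h/4$. In particular $|u|\ge h/2$, so $u_i=0$ forces $r_i=0$. Hence $Wu=u-Dr$, and $|w_i-1|\le8NQ^{-2}\le\epsilon/4$. The first identity of Lemma 3 is now (4). □

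*Proof of Theorem 1.* Apply Lemma 1 and Theorem 2, noting that $\log Q=O(\log(2p/(\epsilon\delta)))$. In the scaled instance, $u_j=-\rho_jA^{(j)T}v$. Hence $\tilde x_j=\rho_j^2w_jA^{(j)T}v$, and (4) reads $\lambda v=b-A\tilde x$. Therefore
$$A^{(j)T}(b-A\tilde x)=\lambda A^{(j)T}v=\lambda_j\tilde x_j .$$
Finally, $1-\epsilon/4\le\rho_j^2w_j\le1+\epsilon$ implies $|\lambda_j-\lambda|\le\epsilon\lambda$. □

## 4 RELATIVE-ERROR BOUNDS

Theorem 1 contains the guarantee of [5]. It also bounds the objective with no dependence on $\|A\|_2^2/\lambda$.

**Corollary 1.** *If $\epsilon\le1/2$ and $\tilde x$ satisfies (2), then*
$$\|\tilde x-x^*\|_2\le2\epsilon\|x^*\|_2,\qquad \mathrm{cost}(\tilde x)\le(1+2\epsilon^2)\,\mathrm{cost}(x^*).$$

*Proof.* Let $G=A^TA+\lambda I$. By (2), the vector $y=G(x^*-\tilde x)$ has entries $(\lambda_j-\lambda)\tilde x_j$. So $\|y\|_2\le\epsilon\lambda\|\tilde x\|_2$.

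Since $G\succeq\lambda I$, we get $\|\tilde x-x^*\|_2\le\epsilon\|\tilde x\|_2$. We also get
$$\mathrm{cost}(\tilde x)-\mathrm{cost}(x^*)=y^TG^{-1}y\le\epsilon^2\lambda\|\tilde x\|_2^2\le\epsilon^2\,\mathrm{cost}(\tilde x).$$
Rearranging gives both claims. □

We can also recover every coefficient of the unperturbed solution to relative accuracy.

**Corollary 2.** *In the setting of Theorem 1, view the minimizer $x$ of (3) as a function of the penalties. Suppose a number $\kappa\ge1$ is given such that, at $\lambda_1=\dots=\lambda_p=\lambda$,*
$$\big|\lambda\,\partial x_i/\partial\lambda_j\big|\le\kappa|x_i^*|\qquad\text{for all }i\ne j .$$
*Then, with probability at least $1-\delta$, one can compute $\tilde x$ with $|\tilde x_j-x_j^*|\le\epsilon|x_j^*|$ for every $j$. The cost is $(\mathrm{nnz}(A)+n^3)\,\mathrm{polylog}(2p\kappa/(\epsilon\delta))$ arithmetic operations.*

*Proof.* The instance $C=A^T$, $f=0$, $g=b$ has $u^*=-x^*$ and $\lambda G^{-1}=I-P$. For $i\neq j$,
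$$\lambda\,\partial x_i/\partial\lambda_j=-\lambda(G^{-1})_{ij}x_j^*=P_{ij}x_j^* .$$
Since $P_{ii}\le1$, the instance is $\kappa$-regular. Apply Theorem 2 and return $-u$. □

## 5 EXTENSIONS

### 5.1 MORE SAMPLES THAN FEATURES

When $n\ge p$, the weights fall on the samples. Ordinary least squares is included.

**Theorem 3.** *Let $A\in\mathbb R^{n\times p}$ with $n\ge p$ and no zero row, and let $b\in\mathbb R^n$. Let $\lambda\ge0$ be such that $G=A^TA+\lambda I$ is positive definite. With probability at least $1-\delta$, in $\tilde O(\mathrm{nnz}(A)+p^3)$ arithmetic operations, one can compute weights $\bar w_i\in[1-\epsilon,1+\epsilon]$ and the exact minimizer $\tilde x$ of*
$$\sum_i\bar w_i(Ax-b)_i^2+\lambda\|x\|_2^2 .$$

*Proof.* Apply Lemma 1 and Theorem 2 to $C=A$, $f=b$, $g=0$. Return $\tilde x=v$ and $\bar w_i=\rho_i^2w_i$. □

This has a statistical consequence. Run the algorithm with accuracy $\epsilon/\sqrt n$, and let $\tilde r=b-A\tilde x$. Then $\tilde x-x^*=G^{-1}A^T(\mathrm{diag}(\bar w)-I)\tilde r$. By the Cauchy–Schwarz inequality, simultaneously for all $a\in\mathbb R^p$,
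$$|a^T(\tilde x-x^*)|\le\epsilon\Big(\sum_i(AG^{-1}a)_i^2\,\tilde r_i^2\Big)^{1/2}.$$
So the computational error in every linear contrast is at most $\epsilon$ times its own sandwich standard error, evaluated at $\tilde x$.

### 5.2 BIT COMPLEXITY

An arithmetic count could hide work inside long numbers. Here the exact vector $v(z)$ does have long entries. However, whenever Algorithm 2 evaluates a row, it already knows the scale of the answer, so only a short window of the digits of $v(z)$ matters.

**Theorem 4.** *Suppose that $\lambda$ and the entries of $A$ and $b$ are integers of at most $\beta$ bits, and let $d=\min(n,p)$. In the setting of Theorem 1 or Theorem 3, with probability at least $1-\delta$, a vector $\tilde x$ with the stated property can be computed exactly in*
$$\tilde O\big(\beta(\mathrm{nnz}(A)+d^4)\big)$$
*bit operations. The penalties or weights are not written out. All but $\tilde O(d)$ coordinates of $\tilde x$ are floating-point numbers of $\tilde O(\beta)$ bits, and the others are fractions of $\tilde O(\beta d)$ bits.*

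The proof is in the supplementary material.

## 6 CONCLUSIONS

Ridge regression with $p\ge n$ can be solved exactly in $\tilde O(\mathrm{nnz}(A)+n^3)$ arithmetic operations if the algorithm may move each penalty by a factor $1\pm\epsilon$. For integer data the bit complexity is also nearly linear in $\mathrm{nnz}(A)$, with an additive $n^4$ term. Our logarithmic factors are large, and we make no claim about practical speed.

Three questions remain open. The first is whether $n^3$ can be reduced to the cost of matrix multiplication. The second is whether the bit bound of Theorem 4 is attainable with $\epsilon=0$. The third is whether it extends to $n$ responses sharing one set of penalties. The exact fitted values for the responses $e_1,\dots,e_n$ determine $A\,\mathrm{diag}(1/\lambda_j)A^T$. For a 0/1 matrix, computing them would therefore give the Boolean product $AA^T$.

# Supplementary Material

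## A Proof of Lemma 1

We have $1\le\rho_i^2\le1+3/M\le1+3\epsilon/8$. Let $u$ be the residual in (4) for the original instance with weights $w_i=\rho_i^2$, and let $H_w=\lambda I+C^TWC$. Differentiating (4) gives
$$\partial u_i/\partial w_j=-c_i^TH_w^{-1}c_j\,u_j .$$

Fix $i$, $j$ and all weights except $w_j=1+t$. By the Sherman–Morrison formula,
$$u_i=\frac{\alpha_0+\alpha_1t}{1+\alpha_2t},$$
where $\alpha_2\in[0,1]$ is the value of $c_j^TH_w^{-1}c_j$ at $t=0$.

If $\alpha_1=0$, then $|\partial u_i/\partial t|\le|u_i|$. Otherwise let $t_0=-\alpha_0/\alpha_1$. For $t\ne t_0$,
$$|\partial u_i/\partial t|\le\big(|t-t_0|^{-1}+1\big)|u_i| .$$
The $M$ possible values of $t$ are more than $2/M^2$ apart, so at most one is within $1/M^2$ of $t_0$. With probability at least $1-N^2/M\ge1-\delta/8$, all pairs therefore satisfy $|\partial u_i/\partial w_j|\le2M^2|u_i|$.

The scaled instance has $h_i=\rho_i|u_i|$ and $P_{ij}=\rho_i\rho_jc_i^TH_w^{-1}c_j$. Hence $|P_{ij}|h_j=\rho_iw_j|\partial u_i/\partial w_j|\le4M^2h_i$. □

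## B Proof of Lemma 2

We follow [11] and use two published facts. For any fixed constant distortion of squared norms, the following hold with failure probability at most $\delta/16$ each.

- A sparse random matrix $S$ with $O(d\log(2d/\delta))$ rows and $O(\log(2d/\delta))$ equally scaled signs per column embeds a given $d$-dimensional subspace [9].
- A scaled random sign matrix $R$ with $O(\log(2N/\delta))$ rows preserves the norms of $N$ given vectors [1].

Choose $\gamma$ with $\lambda\le\gamma^2\le1.01\lambda$, and let $\bar C$ be $C$ stacked on $\gamma I$. Take $S$ so that $H_1=(S\bar C)^T(S\bar C)$ lies between $0.95H$ and $1.05H$. Take $R$ with distortion $0.05$. Then
$$\tfrac54\|RS\bar CH_1^{-1}c_i\|_2^2\in[1.1P_{ii},\,1.4P_{ii}].$$
Let $\nu_i^2$ be the smaller of this number and 1. The bounds in the lemma leave room to approximate it within 5% and then round $\nu_i$ up to a power of two.

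Sample row $i$ independently. Its probability is $\max(K\nu_i^2\log(2d/\delta),1/N)$, rounded up to a power of two and capped at 1, where $K$ is a large constant. Let $\Omega_{ii}$ be the reciprocal of that probability if the row is sampled, and 0 otherwise.

The matrix $H^{-1/2}(\tilde H-H)H^{-1/2}$ is a sum of independent centered symmetric matrices. Their norms and their total variance are at most $L=1/(K\log(2d/\delta))$. By the matrix Bernstein inequality [23], the norm of the sum exceeds $a$ with probability at most $2d\exp(-a^2/(2L+2La/3))$. For $a=1/4$, this is at most $\delta/16$.

Since $\sum_i\nu_i^2\le8d$, a Chernoff bound shows that $\tilde O(d)$ rows are sampled, except with probability $\delta/16$. All the steps, including the inversion of $\tilde H$, take $\tilde O(\mathrm{nnz}(C)+d^3)$ operations. □

## C Proof of Theorem 4

After applying Lemma 1, multiply $C,f$ by $M^2$ and $g,\lambda$ by $M^4$. This leaves $v$ unchanged and multiplies $u$ by $M^2$, which we undo in the output. All data are now integers of at most $\beta'=\beta+O(\log Q)$ bits. Since $P_{ii}\ge\|c_i\|_2^2/\|H\|_2$, we have $\nu_{\min}=\min_i\nu_i\ge2^{-O(\beta')}$.

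Call a number *short* if it is an integer of $\tilde O(\beta)$ bits times a power of two. Call it *long* if it is a fraction of $\tilde O(\beta d)$ bits. We use fast integer arithmetic throughout.

**Evaluating a row.** We use the device behind argument reduction [21]. Let $c\in\mathbb Z^d$ and $a\in\mathbb Z$ have $\beta'$-bit entries, and let $v$ be rational. Suppose we know that $|a-c^Tv|\le2^{e_1}$, and we want this number with error at most $2^{e_0}$, where $e_0\le e_1$.

Put $j=\lceil\log(1+d2^{\beta'})\rceil$ and
$$I_0=\lfloor2^{j-e_0}a\rfloor-c^T\lfloor2^{j-e_0}v\rfloor .$$
Then $2^{e_0-j}I_0$ has the required accuracy, and $|I_0|\le2^{e_1-e_0+j+1}$. So $I_0$ is determined by its residue modulo $2^{e_1-e_0+j+3}$.

We reduce $\lfloor2^{j-e_0}v\rfloor$ modulo this number once. If $e_1-e_0=\tilde O(\beta)$, each row then costs $\tilde O(\beta\,\mathrm{nnz}(c))$ bit operations. The result does not depend on which valid bound $e_1$ was used.

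**Preprocessing.** In Lemma 2, take $\gamma$ dyadic and round each $\nu_i$ to a power of two. The scale factors of $S$ and $R$ enter only through their squares, which are rational. Fraction-free elimination [4] inverts $H_1$ and $\tilde H$ in $\tilde O(\beta d^4)$ bit operations.

The row evaluations in Lemmas 2 and 5 have magnitude at most $Q^{O(1)}$ and are needed to accuracy $2^{-O(\beta')}$. The device above applies to all of them.

**Thresholds and readings.** For a power of two $\theta$, define readings by the device with $2^{e_0}=\tau\theta\nu_{\min}/2$. When $\phi^*>0$, choose $\theta$ as the least power of two for which the value of $\phi^*$ computed from these readings is at most $\theta/2$.

This test fails for $\theta<\phi^*$ and passes for $\theta\ge4\phi^*$. The rule is therefore deterministic and gives $\theta\in[\phi^*,8\phi^*]$, so Lemmas 6–8 apply.

The number $\sigma$ in Lemma 8 leaves $O(\log Q)$ candidates for $\theta$. Unread groups cannot affect the test. If $\theta<\phi^*$, the group attaining $\phi^*$ is read and fails it. If $\theta\ge\phi^*$, all unread groups pass it.

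Every value that must be read has a known bound:

- $|r_i|\le2\sigma/\nu_{\min}$ for $i\notin F$;
- $|q_{t,i}|\le Q^k\theta$ for $t\ge1$, by (11);
- $|u'_i|\le5Q^4\theta/\nu_{\min}$ for $i\notin F$, by (8), (9) and (13).

In each case $e_1-e_0=O(\beta'+\log^2Q)$, so all readings are short.

**The entries of $z$ are short.** Thresholds are decreasing powers of two. So $z_i$ is a multiple of the unit $2^{e_0-j}$ of the last round in which it changed. Let $\theta$ be the threshold of that round.

If $i$ was unfrozen at its start, then $m_i\le2Q^4\theta$. Otherwise its group was not retired, and (7) and (9) give $m_i\le2(4Q)^{1/s}Z\theta/\nu_{\min}^2$. Since $|z_i|\le3h_i$, the entry has $O(\beta'+\log^3Q)$ significant bits.

The sums over rows in Lemma 8 can thus be accumulated as short numbers with a common unit. In the first test, the terms involving $f_i$ and those involving $z_i$ are accumulated separately. By Lemma 8, all work on rows takes $\tilde O(\beta\,\mathrm{nnz}(C))$ bit operations.

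**The $d$-dimensional work.** By Cramer's rule, every non-zero $m_i$ lies between $2^{-\tilde O(\beta d)}$ and $2^{\tilde O(\beta d)}$. By (9) and (15), applied to the row attaining $\phi^*$, so does every positive threshold.

Hence $v(z)$, the vectors $v_t$ and the tests consist of long numbers, with denominator $\det\tilde H$ times a power of two. The same holds for the prefix sums in Lemma 5. There are $\tilde O(d^3)$ operations on such numbers, costing $\tilde O(\beta d^4)$ bit operations.

**The output.** For Theorem 3, the output is $v(z)$, which consists of $d$ long numbers. For Theorem 1, it is obtained from $Wu=\Omega u+Dz$ by multiplying each entry by a short factor. On a row that was not sampled, this entry is the short number $z_i$. The $\tilde O(d)$ sampled entries are computed exactly from $v(z)$ in $\tilde O(\beta d^3)$ bit operations. □
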